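# A Sharp Correlation Threshold for Tuning the Adaptive LASSO in Linear Models

Claude

*Autonomous unpublished manuscript*

SUMMARY. The adaptive LASSO solves a convex problem for each value of its tuning parameter, and that value is often chosen by BIC. We study the cost of the complete procedure in the linear model with least squares weights. Suppose that the absolute correlations of each covariate with all the others sum to at most $\rho$. If $\rho^3+\rho\le1$, that is, $\rho\le0.6823\ldots$, the selected models are nested for every response and BIC tuning takes polynomial time. For every larger $\rho$, the path can contain exponentially many models, and minimizing BIC is strongly NP-hard, even approximately. These worst-case lower bounds hold on designs with condition number arbitrarily close to one. For the standardized LASSO the same transition occurs at $\rho=1/2$. The exponential lower bound for the adaptive path extends to logistic and Poisson regression.

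KEY WORDS: Adaptive LASSO; BIC; Cumulative coherence; NP-hardness; Solution path; Variable selection.

## 1. Introduction

Consider the normal member of the family of generalized linear models (GLMs),

$$\mathbf y=X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1}$$

where $X$ is an $n\times p$ matrix of rank $p$. Best subset selection in this model is NP-hard (Natarajan, 1995), and so is estimation with many nonconvex penalties (Huo and Chen, 2010). The adaptive LASSO (ALASSO) of Lu and Zhang (2006) and Zou (2006) attains the oracle property with a convex criterion. It divides each term of the LASSO penalty (Tibshirani, 1996) by the size of the corresponding maximum likelihood estimate. Lu and Zhang present the method as an easily computed substitute for best subset selection. They compare two tuning rules, BIC and generalized cross validation (GCV), and find BIC the more effective.

Convexity concerns a single value of the tuning parameter, whereas BIC compares all values. Its minimum occurs at a knot of the piecewise linear solution path (Zou, Hastie and Tibshirani, 2007), and the knots can be listed by the Lars algorithm (Efron et al., 2004). The LASSO path is known to be short under incoherence or diagonal dominance conditions (Donoho and Tsaig, 2008; Duan et al., 2012), and under random perturbation of the data (Li and Singer, 2018).

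In the other direction, Mairal and Yu (2012) proved that the LASSO path can have $(3^p+1)/2$ pieces, following an example for support vector machines by Gärtner, Jaggi and Maria (2012). This is the closest earlier result, and it leaves three matters open. Its columns shrink rapidly in length, so the design is unstandardized and badly conditioned. It does not cover the ALASSO, whose weights are determined by the response and cancel any rescaling of the columns. Finally, a long path rules out enumeration but does not rule out other ways of minimizing BIC.

In this paper we find the exact amount of correlation up to which BIC tuning is guaranteed to be easy, assuming $\mathrm P\ne\mathrm{NP}$. Up to the threshold, the path has at most $p+1$ pieces. Beyond it, the path can evaluate a Boolean formula on all of its assignments, even for a nearly orthogonal design with three-valued covariates. To our knowledge, the lower bounds are also new for the LASSO.

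Section 2 fixes notation. Section 3 states the results on the path, and Section 4 those on tuning. Section 5 discusses their scope. The proofs are in the Appendices.

## 2. Penalized Likelihood and Its Solution Path

Assume that the columns of $X$ are centered and have unit length, so that $C=X'X$ is their correlation matrix. Let $\tilde{\boldsymbol\beta}$ be the least squares estimate, and define

$$\hat{\boldsymbol\beta}(\lambda)=\arg\min_{\boldsymbol\beta}\ \frac12\|\mathbf y-X\boldsymbol\beta\|^2+\lambda\sum_{j=1}^p\tau_j|\beta_j|,\qquad\lambda\ge0. \tag{2}$$

The LASSO has $\tau_j=1$. The ALASSO has $\tau_j=1/|\tilde\beta_j|$, with $\hat\beta_j=0$ if $\tilde\beta_j=0$. A vector $\boldsymbol\beta$ solves (2) exactly when $\mathbf z=C(\tilde{\boldsymbol\beta}-\boldsymbol\beta)$ satisfies

$$|z_j|\le\lambda\tau_j\ \text{ for all }j,\qquad z_j=\lambda\tau_j\,\mathrm{sign}(\beta_j)\ \text{ if }\beta_j\ne0. \tag{3}$$

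The selected model is $\mathcal A(\lambda)=\{j:\hat\beta_j(\lambda)\ne0\}$. The path is continuous. It is affine on each of finitely many intervals, called pieces, in whose interiors the signs are constant. We call the path *nested* if $\mathcal A(\lambda')\subseteq\mathcal A(\lambda)$ whenever $\lambda'>\lambda$.

We measure correlation by the cumulative coherence (Tropp, 2004),

$$\rho(C)=\max_j\sum_{k\ne j}|C_{jk}|.$$

The threshold $\rho_*$ depends on the method:

$$\rho_*=\begin{cases}0.6823\ldots,\ \text{the real root of }\rho^3+\rho=1,&\text{for the ALASSO},\\ 1/2,&\text{for the LASSO}.\end{cases}$$

Let $\mathcal C(\rho,\epsilon)$ be the set of correlation matrices with $\rho(C)\le\rho$ and all eigenvalues in $[1-\epsilon,1+\epsilon]$. Statements about running time refer to rational data in the Turing model. A family of data sets has *low precision* if $X$ is a multiple of a matrix with entries in $\{-1,0,1\}$, and $n$ and all numerators and denominators in $(X,\mathbf y)$ are bounded by a polynomial in $p$.

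## 3. Theoretical Properties of the Path

Theorems 1–3 apply to both methods, each with its own $\rho_*$.

**Theorem 1 (Nested Paths):** *If $\rho(C)\le\rho_*$, then for every $\mathbf y$ the path is nested and has at most $p+1$ pieces.*

**Theorem 2 (Exponential Paths):** *Let $\rho>\rho_*$ and $\epsilon>0$. There is $c>0$ such that, for all large $p$, some low-precision data set with $C\in\mathcal C(\rho,\epsilon)$ has at least $2^{cp}$ distinct models on its path.*

For the LASSO, Theorem 1 is a familiar coherence argument, included for comparison. That argument does not apply to the ALASSO, whose weights can have arbitrarily large ratios. The adaptive weights nevertheless raise the threshold.

The cubic equation has the following informal explanation. Put $\lambda=1$ and $R=(1-\rho)^{-1/2}$. Excluded variables can have least squares estimates as large as $R$. They can hold in the model other variables whose estimates are as small as $1/R$, and whose coefficients therefore move with $\lambda$ at speed $R$. A further variable, correlated with these, then has a score $z_j$ moving at speed $\rho R$. That variable can stay on the boundary of selection over a whole interval of $\lambda$ if its least squares estimate is $\rho^2R$ and its bound $\lambda\tau_j$ moves at the same speed. This requires $\rho^3R^2=1$. Such a variable responds to an arbitrarily weak signal by taking its positive part, and many of them can be joined into a circuit.

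The models in Theorem 2 are distinguished by strict inequalities, so the result extends to correctly specified GLMs.

**Corollary 1 (GLMs):** *Consider the ALASSO with maximum likelihood weights in the normal, logistic or Poisson model with canonical link. Let $\rho>\rho_*$ and $\epsilon>0$. For all large $p$, there are a true parameter and a finitely supported covariate distribution, with correlation matrix in $\mathcal C(\rho,\epsilon)$, for which the path contains at least $2^{cp}$ models with probability tending to one as $n\to\infty$.*

A second threshold governs signs. The nonnegative garrote of Breiman (1995) is the ALASSO with the added constraints $\beta_j\tilde\beta_j\ge0$ (Zou, 2006).

**Proposition 1 (Signs):** *In the linear model, if $\rho(C)\le2\sqrt2-2$, the ALASSO and the garrote coincide for all $\mathbf y$ and $\lambda$. The constant cannot be increased.*

## 4. Parameter Tuning

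### 4.1 BIC

Write $\mathrm{RSS}(\lambda)=\|\mathbf y-X\hat{\boldsymbol\beta}(\lambda)\|^2$. Up to an additive constant, the criterion used by Lu and Zhang is

$$\mathrm{BIC}(\lambda)=\mathrm{RSS}(\lambda)/s^2+|\mathcal A(\lambda)|\log n.$$

Here $s^2=1$ when the variance is known to be one, and otherwise $s^2=\mathrm{RSS}(0)/(n-p)$. The next theorem holds for either choice.

**Theorem 3 (Complexity of BIC Tuning):**

*(i) If $\rho(C)\le\rho_*$, the minimum of BIC is attained at one of at most $p+1$ values of $\lambda$, which can be computed in polynomial time.*

*(ii) Let $\rho>\rho_*$ and $\epsilon>0$. There are $c>0$ and a polynomial-time map from 3-CNF formulas to low-precision data sets with $C\in\mathcal C(\rho,\epsilon)$ that has the following property. Whenever*

$$\mathrm{BIC}(\lambda)\le\min_{\lambda'\ge0}\mathrm{BIC}(\lambda')+c\,p\log n, \tag{4}$$

*the first variable is excluded from $\mathcal A(\lambda)$ if and only if the formula is satisfiable. Hence it is strongly NP-hard to find a $\lambda$ satisfying (4), or the model selected by such a $\lambda$.*

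The tolerance in (4) has the largest possible order, since $\lambda=0$ is always within $p\log n$ of the minimum.

### 4.2 GCV

The other criterion of Lu and Zhang behaves differently. Its effective number of parameters is

$$\mathrm{df}(\lambda)=\mathrm{tr}\Big[\big\{C_{\mathcal A\mathcal A}+\lambda\,\mathrm{diag}(1/|\hat\beta_j\tilde\beta_j|)_{j\in\mathcal A}\big\}^{-1}C_{\mathcal A\mathcal A}\Big],$$

where $\mathcal A=\mathcal A(\lambda)$. In the linear model we take $\mathrm{GCV}(\lambda)=\mathrm{RSS}(\lambda)/[n\{1-\mathrm{df}(\lambda)/n\}^2]$.

**Proposition 2 (Regularity of GCV):** *Let $\mathbf y\ne\mathbf 0$, and let $\nu$ be the smallest eigenvalue of $C$. For the ALASSO, $\log\mathrm{GCV}$ is a Lipschitz function of $\log\lambda$ with constant $2+6p/\{\nu(n-p)\}$.*

The data sets of Theorem 3(ii) have $n\ge2p$, so this constant is at most 14 when $\epsilon\le1/2$. On those data sets, a geometric grid approximates the minimum of GCV over the range of the grid to any prescribed relative accuracy.

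## 5. Discussion

Unless $\mathrm P=\mathrm{NP}$, the efficient computation of the ALASSO at a fixed $\lambda$ extends to the BIC-tuned estimator on all designs with $\rho(C)\le\rho$ exactly when $\rho^3+\rho\le1$. No bound on the condition number, other than exact orthogonality, can replace this requirement.

The lower bounds concern the worst case, and a particular design above the threshold may be easy. We do not claim that tuning is hard for typical noisy responses. In Corollary 1, the sample size may have to be very large, and the many models occur at $\lambda$ of order $n$. The results therefore do not conflict with the oracle property or with the consistency of BIC in fixed dimension (Wang and Leng, 2007). For non-normal GLMs we have proved only the path lower bound, and the exact threshold remains open.

## Appendix A: *Proofs of the Upper Bounds*

Write $b=\tilde{\boldsymbol\beta}$, $r=b-\hat{\boldsymbol\beta}$ and $E=C-I$. The path depends on the data only through $(C,b)$. Multiplying $b$ by $\kappa>0$ multiplies the solution by $\kappa$, provided $\lambda$ is multiplied by $\kappa^2$ for the ALASSO and by $\kappa$ for the LASSO. Any given $\lambda>0$ can therefore be normalized to one. For the ALASSO we also delete coordinates with $b_j=0$ and change the signs of columns, so that all $b_j>0$. This does not increase $\rho(C)$.

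On a piece with interior model $\mathcal A$, write $r=\lambda u-d$. By (3),

$$(Cu)_j=\tau_j\,\mathrm{sign}(\hat\beta_j),\quad(Cd)_j=0\quad(j\in\mathcal A);\qquad u_j=0,\quad d_j=-b_j\quad(j\notin\mathcal A). \tag{A.1}$$

Thus $u'Cd=0$. The function $G(\lambda)=r'Cr=\mathrm{RSS}(\lambda)-\mathrm{RSS}(0)$ therefore satisfies

$$G(\lambda)=\lambda^2u'Cu+d'Cd,\qquad 0\le\lambda\,\frac{dG}{d\lambda}\le2G. \tag{A.2}$$

### Proof of the first assertion of Proposition 1

Let $\lambda=1$, $\rho(C)\le\rho<1$ and $R=(1-\rho)^{-1/2}$. By (3),

$$r_j(Cr)_j=z_jb_j-z_j\hat\beta_j\le1. \tag{A.3}$$

Inequalities of this form also describe the limit sets of Amann and Schneider (2023). Applying (A.3) at a coordinate that maximizes $|r_j|$ gives

$$\|r\|_\infty\le R. \tag{A.4}$$

If $\hat\beta_j<0$, then $r_j>b_j$ and $z_j=-1/b_j$. Hence

$$\rho R\ge-(Er)_j=r_j-z_j>b_j+1/b_j\ge2.$$

This forces $\rho>2\sqrt2-2$. Sharpness is shown after Lemma 1 below. ∎

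### Proof of Theorem 1

For the LASSO, (A.1) gives $\|u\|_\infty\le1/\{1-\rho(C)\}\le2$. Hence $u_j\,\mathrm{sign}(\hat\beta_j)\ge1-|(Eu)_j|\ge0$ on $\mathcal A$. Every $|\hat\beta_j|$ is therefore nonincreasing, and the path is nested.

For the ALASSO, put $\rho=\rho_*$ and $R=(1-\rho)^{-1/2}$, so that $\rho^3R^2=1$. We have just shown that $\hat{\boldsymbol\beta}\ge0$. Take a piece with positive left endpoint, and normalize that endpoint to one. Let $g=-Eu$ and $e=-Ed$. For $j\in\mathcal A$, (A.1) gives

$$u_j-g_j=1/b_j,\qquad d_j=e_j,\qquad u_j-e_j=b_j-\hat\beta_j(1)\le b_j. \tag{A.5}$$

Suppose that variable $j$ enters the model as $\lambda$ increases from one. Then $j\in\mathcal A$, $\hat\beta_j(1)=0$ and $u_j<0$. By (A.5), $g_j<-1/b_j$ and $e_j<-b_j$, so $g_je_j>1$. It therefore suffices to prove that $|g_je_j|\le1$ for all $j$.

Let
$$U(g,e)=\tfrac12\big\{g+e+\sqrt{(g-e)^2+4}\big\}$$
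be the larger root of $(U-g)(U-e)=1$. This function is convex, increases in each argument, and exceeds both arguments. By (A.5), $g_j<u_j\le U(g_j,e_j)$, so

$$|u_j|\le U(|g_j|,|e_j|),\qquad|d_j|=|e_j|\qquad(j\in\mathcal A). \tag{A.6}$$

Define a norm on the plane by

$$\mathcal N(u,d)=\max\left\{\frac{(1-\rho)|u|+|d|}{R},\ \frac{\rho|u|+|d|}{2\rho R}\right\}.$$

We claim that

$$g,e\ge0,\quad\mathcal N(g,e)\le\rho\quad\Longrightarrow\quad\mathcal N\{U(g,e),e\}\le1. \tag{A.7}$$

The function on the right is convex in $(g,e)$, and the region on the left is a quadrilateral. It suffices to check the four vertices.

| $(g,e)$ | $U(g,e)$ | $\mathcal N\{U(g,e),e\}$ |
|---|---|---|
| $(0,0)$ | $1$ | $1/(2R)<1$ |
| $(0,\rho R)$ | $R$ | $1$ |
| $(\rho R,\rho^2R)$ | $(\rho+\rho^2)R$ | $\max(\rho+\rho^2-\rho^3,\ \rho+\rho^2/2)<0.92$ |
| $(2\rho R,0)$ | less than $2R$ | less than $1$ |

Now let $\alpha=\max_j\mathcal N(u_j,d_j)$. The triangle inequality gives $\mathcal N(g_j,e_j)\le\rho\alpha$ for every $j$. Suppose that $\alpha>1$. For $j\notin\mathcal A$ we have $u_j=0$ and $|d_j|\le R$ by (A.4), so $\mathcal N(u_j,d_j)\le1$. For $j\in\mathcal A$, (A.6) and the formula for $U$ give

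$$|u_j|<\alpha\,U(|g_j|/\alpha,|e_j|/\alpha).$$

Since $\mathcal N$ is strictly increasing in $|u|$, (A.7) yields $\mathcal N(u_j,d_j)<\alpha$. This contradicts the definition of $\alpha$.

Hence $\alpha\le1$, and $\rho|g_j|+|e_j|\le2\rho^2R$ for all $j$. It follows that

$$|g_je_j|\le\frac{(\rho|g_j|+|e_j|)^2}{4\rho}\le\rho^3R^2=1,$$

which proves nestedness.

For either method, a continuous nested path has no sign changes and at most $p+1$ models. By (A.1), each model gives at most one piece. ∎

### Proof of Theorem 3(i)

At the left endpoint of a piece, RSS is no larger than in the interior, by (A.2), and the model is contained in the interior model. So BIC is minimized at one of the at most $p+1$ left endpoints.

By (3), (A.1) and Cramer's rule, all knots are rational numbers of polynomial bit length. Distinct knots thus differ by at least $2^{-P}$, where $P$ is a known polynomial in the input length. Starting from $\lambda=0$, solve (2) exactly at distance $2^{-P-1}$ to the right of the current knot. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). The signs of the solution determine the piece, and (3) determines its right endpoint. At most $p+1$ repetitions are needed. ∎

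### Proof of Proposition 2

Let $D=\mathrm{diag}(D_j)$ with $D_j=b_j|\hat\beta_j|/\lambda$. Then $\mathrm{df}=\mathrm{tr}\{I-(I+XDX')^{-1}\}\le p$, and this is continuous for $\lambda>0$. With $X_j$ the $j$th column of $X$,

$$0\le\frac{\partial\,\mathrm{df}}{\partial D_j}=X_j'(I+XDX')^{-2}X_j\le X_j'(I+D_jX_jX_j')^{-1}X_j=\frac1{1+D_j}.$$

Normalize an interior point of a piece to $\lambda=1$. By (A.2) and (A.3), $u'Cu\le r'Cr\le p$. Thus $\|u\|^2$ and $\|r\|^2$ are at most $p/\nu$. Also $|dD_j/d\lambda|\le D_j+b_j|u_j|$, and $b_j^2\le D_j+b_j|r_j|$ implies $b_j\le\sqrt{D_j}+|r_j|$. Therefore

$$\left|\frac{d\,\mathrm{df}}{d\lambda}\right|\le p+\tfrac12\|u\|_1+\|u\|\,\|r\|\le3p/\nu.$$

By (A.2), the derivative of $\log\mathrm{RSS}$ with respect to $\log\lambda$ lies in $[0,2]$. Combining the two bounds with $n-\mathrm{df}\ge n-p$ gives the result. ∎

## Appendix B: *Proofs of the Lower Bounds*

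Fix the method, $\rho\in(\rho_*,1)$ and $\epsilon\in(0,1)$, which loses no generality. Constants may depend on these choices. We first construct $(C,b)$ and then realize it by data.

Three ingredients are borrowed. Symmetric networks with weak feedback imitate feedforward networks (Xie and Seung, 2003). Composed folding maps oscillate exponentially often (Telgarsky, 2016). A long path can enumerate the candidate solutions of an NP-complete problem (Disser and Skutella, 2019; see also Sugishita and Carvalho, 2025). The first lemma makes these devices available at every $\rho>\rho_*$.

### B.1 A variable that stays on the boundary of selection

**Lemma 1:** *There is a rational pair $(C,b)$, called a cell, with $\rho(C)<\rho$ and $\|C-I\|_2<\epsilon$, together with a root coordinate $0$ and rationals $\sigma\in(0,1]$ and $\delta\in(0,1)$, having the following property. For every $\lambda\in J=[1,1+\delta]$ and $x\in[0,\delta]$, some vector $\boldsymbol\beta$ with $\beta_0=x$ satisfies (3) at all other coordinates, and*

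$$z_0=\lambda\tau_0-\sigma x. \tag{B.1}$$

*This vector is affine in $(\lambda,x)$, and its support outside the root is fixed.*

*Proof.* Choose a rational $t\in(\rho_*,\rho)$. Index the variables by a complete $K$-ary tree with levels $0,\ldots,h$. A node at level $l$ has correlation $t_l/K$ with each of its children, where $|t_l|\le t$. All other correlations are zero. Then $\rho(C)\le t(1+1/K)$ and $\|C-I\|_2\le2/\sqrt K$, which suffices for large $K$. All vectors will be constant on levels, and subscripts in this proof refer to levels. With $r=b-\boldsymbol\beta$ and absent terms omitted,

$$z_l=r_l+t_lr_{l+1}+t_{l-1}r_{l-1}/K.$$

*The ALASSO.* The identity

$$t^4(1+t^2)-(1-t)=(t^3+t-1)(t^3+1)>0$$

allows us to choose positive rationals $b_1,b_2$ with

$$\frac t{\sqrt{1+t^2}}<b_1<t^3b_2,\qquad b_2<(1-t)^{-1/2}.$$

For $2\le l\le h+1$, let $b_l=b_2(h+1-l)/(h-1)$. Fix $h$ so large that

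$$0<b_l(b_l-tb_{l+1})\le b_2^2\{1-t+1/(h-1)\}<1\qquad(2\le l\le h). \tag{B.2}$$

Set

$$b_0=b_1/t,\quad\sigma=1-t^2/K,\quad t_0=t,\quad t_1=\frac{\sigma b_1}{t^2b_2},\quad t_l=-t\ \ (l\ge2).$$

Take $\beta_l=0$ for $l\ge2$, and take

$$r_1=\lambda/b_1-b_1/t^2+tx/K.$$

Substitution gives $z_1=\lambda/b_1$ and $z_0=\lambda/b_0-\sigma x$. For $l\ge2$ we have $z_l=b_l-tb_{l+1}+O(1/K)$, uniformly for $\lambda\in[1,2]$ and $x\in[0,1]$. So $|z_l|<\lambda/b_l$ for large $K$, by (B.2). Finally,

$$\beta_1=b_1(1+t^{-2})-\lambda/b_1-tx/K$$

is positive at $(\lambda,x)=(1,0)$. It remains positive on $J\times[0,\delta]$ for small $\delta$.

*The LASSO.* Let $A$ be the set of non-root nodes, put $t_l=-t$ for $l\ge1$, and let $u=C_{AA}^{-1}\mathbf 1$. The Neumann series for $u$ has nonnegative terms, so $u_1\ge1+t+\cdots+t^{h-1}$. Since $t>1/2$, this exceeds $1/t$ for large $h$. Set $t_0=1/u_1$, $b_0=0$ and $r_A=\lambda u+xC_{AA}^{-1}C_{A0}$. Then $z_A=\lambda\mathbf 1$, and (B.1) holds with $\sigma=1-C_{0A}C_{AA}^{-1}C_{A0}$. Take $\delta=1/2$, and take $b_A$ large enough that $b_A-r_A>0$ throughout. ∎

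*Sharpness in Proposition 1.* If $2\sqrt2-2<t<1$, choose $b_2$ with $2/t<b_2<(1-t)^{-1/2}$. Keep one node at level 1 and its descendants, with $b_2,\ldots,b_h$ as in (B.2). Put $b_1=1$ and $t_l=-t$ for all $l\ge1$. For large $K$, the vector with $\beta_1=2-tb_2<0$ and all other entries zero satisfies (3) at $\lambda=1$. The coherence is at most $t(1+1/K)$, which can be made arbitrarily close to $2\sqrt2-2$. ∎

### B.2 Joining cells into a network

Arrange $\bar N$ variables, called units, in layers $0,\ldots,L$. Layer 0 consists of two variables with $b_j=4$ and $b_j=5$. Every other unit is the root of its own copy of the cell. Let $W_\ell$ be a matrix with rows indexed by layer $\ell$ and columns by layer $\ell-1$, and put $W_{L+1}=0$. Let $B\ge1$ bound all absolute row and column sums of these matrices.

For a small $\eta>0$, set the block of $C$ between layers $\ell$ and $\ell-1$ equal to $-\sigma\eta W_\ell$. Let $F$ be the symmetric matrix on the units formed by these blocks. Add one more variable $*$, with $b_*=1/2$ and $C_{*j}=-2(Fb)_j$ for each unit $j$. We call the resulting system the *core*. The added correlations have absolute row sums $O(\eta B\bar N)$.

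Put $q_j(\lambda)=b_j-\lambda\tau_j$ on layer 0, and $q_j=0$ on the other units.

**Lemma 2:** *Suppose that $\eta B\bar N$ is below a sufficiently small constant. Then $C\in\mathcal C(\rho,\epsilon)$. For $\lambda\in J$, the support outside the units is fixed, $\|r\|_\infty$ is bounded by a constant, and the solution on layer $\ell$ is $\eta^\ell\xi^\ell$, where*

$$\xi^0=(q+\sigma\eta^2W_1'\xi^1)_+,\qquad\xi^\ell=(W_\ell\xi^{\ell-1}+\eta^2W_{\ell+1}'\xi^{\ell+1})_+\quad(\ell\ge1). \tag{B.3}$$

*Moreover, $\|\xi^0\|_\infty\le10$ and $\|\xi^\ell\|_\infty\le2B\|\xi^{\ell-1}\|_\infty$. A unit whose argument in (B.3) is negative has $|z_j|<\lambda\tau_j$.*

*Proof.* The first assertion follows from the strict bounds in Lemma 1. Let $S$ be diagonal, with entries 1 on layer 0 and $\sigma$ on the other units. Then $S+F$ is positive definite. Let $x$ minimize $\frac12x'(S+F)x-q'x$ over $x\ge0$. Its optimality conditions are

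$$S_{jj}x_j=\{q_j-(Fx)_j\}_+.$$

With $x^\ell=\eta^\ell\xi^\ell$, these are (B.3).

Backward induction from $\ell=L$ gives

$$\|\xi^\ell\|_\infty\le B\|\xi^{\ell-1}\|_\infty+2B^2\eta^2\|\xi^\ell\|_\infty,$$

and hence $\|\xi^\ell\|_\infty\le2B\|\xi^{\ell-1}\|_\infty$. In the same way $\|\xi^0\|_\infty\le10$. Every root therefore has $x_j\le20B\eta\le\delta$. Both entries on layer 0 are positive, because $q_j\ge2$ there.

Extend $x$ to each cell by Lemma 1, and put $\beta_*=0$. At a unit $j$, the added correlations contribute $\{F(b-x)\}_j+C_{j*}/2=-(Fx)_j$ to $z_j$. By (B.1),

$$z_j-\lambda\tau_j=q_j-S_{jj}x_j-(Fx)_j.$$

The right side is zero if $x_j>0$. Otherwise it is nonpositive and $O(B\eta)$, and it is strictly negative when the argument in (B.3) is negative. Also $z_*=1/2+O(\eta B\bar N)$, while $\lambda\tau_*\ge1$. Thus (3) holds at every coordinate. ∎

### B.3 Evaluating a formula

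Take a formula with $m\ge1$ Boolean variables and $k$ clauses, each with at most three literals. Let $\omega\in(0,\delta]$ be a rational constant, to be fixed later. We call $W_\ell\xi^{\ell-1}$ the *input* of layer $\ell$, and we define the matrices by listing the inputs.

The two functions $q_j(\lambda)$ on layer 0 span the affine functions of $\lambda$. Hence there are fixed rational linear forms $I_0,T_0$ in $\xi^0$ whose values at $\xi^0=q(\lambda)$ are $1$ and $-3+6(\lambda-1)/\omega$. Put $Y_{0i}=0$ for $i=1,\ldots,k$. The remaining units, named by their values in $\xi^\ell$, are as follows.

| Layer | Unit | Input |
|---|---|---|
| $1\le\ell\le m+1$ | $I_\ell$ | $I_{\ell-1}$ |
| $1\le\ell\le m$ | $f^\pm_{\ell j}$, for $j=0,1,2$ | $\pm T_{\ell-1}-jI_{\ell-1}$ |
| $1\le\ell\le m$ | $a_{\ell i}$, for $i=1,\ldots,k$ | $Y_{\ell-1,i}$ |
| $m+1$ | $V_i$, for $i=1,\ldots,k$ | $I_m-2Y_{mi}$ |
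| $m+2$ | $M$ outputs | $2\sum_iV_i-I_{m+1}$ |

Here $T_\ell$ and $Y_{\ell i}$ are linear forms in layer $\ell$. The first is

$$T_\ell=-3I_\ell+6\,(f^+_{\ell1}+f^-_{\ell1}-f^+_{\ell2}-f^-_{\ell2}).$$

The form $Y_{\ell i}$ is $a_{\ell i}$, plus $f^+_{\ell0}$ if clause $i$ contains the $\ell$th Boolean variable, plus $f^-_{\ell0}$ if it contains its negation. Let $N$ be the number of units before the last layer, and take $M=12N$. Then $B=O(M)$.

**Lemma 3:** *For a suitable integer $1/\eta$, polynomial in $m+k$, the following hold.*

*(a) For every $(s_1,\ldots,s_m)\in\{-1,1\}^m$, some $\lambda\in[1,1+\omega]$ has $s_\ell T_{\ell-1}\in[1,2]$ for all $\ell\le m$.*

*(b) If the formula is satisfiable, all outputs vanish at some $\lambda\in[1,1+\omega]$.*

*(c) If it is unsatisfiable, all outputs are positive throughout $J$.*

*Part (a) also holds when the last two layers are omitted.*

*Proof.* Put $H=30/\omega$ and $\zeta=4\eta^2B^3H$. By Lemma 2, the feedback term in (B.3) is at most $\zeta$ in absolute value on layer 0. The same bound holds on layer $\ell$ whenever $\|\xi^{\ell-1}\|_\infty\le H$. Define

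$$\phi(v)=-3+6(v-1)_+-6(v-2)_+\in[-3,3].$$

As long as all feedback terms so far are at most $\zeta$, the table gives, for $\lambda\in J$,

$$I_\ell=1+O(m\zeta),\qquad T_\ell=\phi(|T_{\ell-1}|)+O(m\zeta),\qquad Y_{\ell i}=\sum(\pm T_{l-1})_++O(m\zeta). \tag{B.4}$$

The sum runs over the literals of clause $i$ in Boolean variables $l\le\ell$, with the minus sign for negated literals. Errors accumulate only additively, because (B.4) is expressed in the actual values of the $T$'s. Also $T_0=-3+6(\lambda-1)/\omega+O(\zeta)$.

Choose $1/\eta$ polynomially large, so that Lemma 2 applies and $\zeta$ and all these errors are below $0.1$. Then $|T_0|\le6/\omega+1$, and $|T_\ell|\le4$ for $\ell\ge1$. Each clause has at most three literals, so every unit of layer $\ell$ is at most $H$. By induction, the feedback bound holds through layer $m+1$, and (B.4) holds wherever its terms are defined. The last layer has no feedback.

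(a) Each $T_\ell$ is continuous in $\lambda$. On $[1,1+\omega]$, $T_0$ takes values below $-2$ and above $2$. It therefore maps some closed subinterval onto $s_1[1,2]$. Since $\phi(1)=-3$ and $\phi(2)=3$, $T_1$ takes values below $-2$ and above $2$ on that subinterval. Repeating the argument gives $m$ nested intervals, and any point of the last one will do.

(b) Apply (a) to a satisfying assignment, with $s_\ell=1$ meaning true. Then every $Y_{mi}\ge0.9$, so every $V_i=0$. The outputs have the negative input $-I_{m+1}$.

(c) Declare the $\ell$th Boolean variable true when $T_{\ell-1}>0$. Some clause $i$ fails, and it has $Y_{mi}\le0.1$. Thus $V_i\ge0.9-0.2-0.1=0.6$. The input of each output is at least $1.2-1.1>0$. ∎

### B.4 Realization by data

The entries of $C$ are multiples of $1/Q$ for a polynomially bounded integer $Q$, and the entries of $b$ come from a fixed finite set of rationals. Since $\rho(C)<1$, we can write $C=\sum_v\gamma_vvv'$, where each $v$ has the form $\mathbf e_j$ or $\mathbf e_j\pm\mathbf e_l$, and each $\gamma_v$ is a nonnegative multiple of $1/Q$.

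Let $X$ contain each of the rows $v'/(2Q)$ and $-v'/(2Q)$ exactly $2Q^2\gamma_v$ times. Its columns are centered, $X'X=C$, and $2Q^2p\le n\le4Q^2p$. Each row occurs an even number of times. Let $\mathbf w$ equal $1$ on half of the copies of each row and $-1$ on the other half, and set

$$\mathbf y=\kappa Xb+\mathbf w.$$

Then $\tilde{\boldsymbol\beta}=\kappa b$ and $\mathrm{RSS}(0)=n$. For the values of $\kappa$ used below, these data have low precision.

### Proof of Theorem 2

Take $k=0$, $\omega=\delta$ and $\kappa=1$, and omit the last two layers. The core consists of $7m$ cells and three further variables. At the value of $\lambda$ given by Lemma 3(a), $f^+_{\ell0}>0=f^-_{\ell0}$ if $s_\ell=1$, and the reverse holds if $s_\ell=-1$. The $2^m$ sign vectors therefore give distinct models. Choose the largest $m$ for which the core has at most $p$ variables, and fill the remaining places with uncorrelated variables having $b_j=1$. ∎

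### Proof of Corollary 1

Take $(C,b)$ from the preceding proof, where all $b_j>0$. Let the covariate vector be uniform on the rows of $X$, rescaled to have covariance $C$. Let the true parameter be $\kappa b$, and let $\psi$ be the cumulant function of the GLM, with unit dispersion. Substitute $\boldsymbol\beta=\kappa a$ and $\lambda=n\kappa^2\psi''(0)\lambda'$, and divide the penalized criterion by $n\kappa^2\psi''(0)$.

As $n\to\infty$, the weights on $|a_j|$ converge almost surely to $1/b_j$. The gradient of the smooth part converges, uniformly on compact sets, to

$$\frac{\mathrm E\big[\mathbf x\{\psi'(\kappa\mathbf x'a)-\psi'(\kappa\mathbf x'b)\}\big]}{\kappa\psi''(0)}=C(a-b)+O(\kappa).$$

By convexity, for small fixed $\kappa$ and large $n$, the minimizers and their scores are as close as we wish to those of (2), at each of the $2^m$ chosen values of $\lambda'$. At those values, one unit of each pair $f^\pm_{\ell0}$ is positive. The other satisfies $|z_j|<\lambda'\tau_j$ by Lemma 2. Both strict inequalities persist, so the $2^m$ models remain distinct. ∎

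### Proof of Theorem 3(ii)

Use the full network, and number one output first. We add uncorrelated variables that force the minimum of BIC into $J$. For $a\in[2,3]$, consider

$$\Gamma(\lambda)=r'Cr+a|\mathcal A(\lambda)|.$$

This criterion is additive over uncorrelated blocks. Let $G_0(\lambda)$ be the contribution of the core to $r'Cr$. By Lemmas 1 and 2, there is an integer constant $c_1$, independent of $\omega$, such that both $G_0(1)$ and the size of the core are at most $c_1M$.

Add $p_1$ uncorrelated variables with $b_j=1$ and $p_2$ with $b_j=3$, where

$$p_2=\lceil5(3c_1+5)/\delta\rceil M,\qquad p_1=(4c_1+5)M+4p_2.$$

Then $p=O(M)$. Fix the constant $\omega$ so small that $3\omega(c_1M+p_2)\le M/4$.

A variable of the first kind contributes at least 2 to $\Gamma$ when $\lambda<1$, and exactly 1 when $\lambda\ge1$. A variable of the second kind contributes $\gamma(\lambda)$, which is $(\lambda\tau_j)^2+a$ when $\lambda\tau_j<3$ and is 9 otherwise. For either method:

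- $\gamma(1)\le4$, and $\gamma$ increases on $J$;
- $\gamma(1+\omega)-\gamma(1)\le3\omega$;
- $\gamma(\lambda)-\gamma(1)\ge\delta/5$ for $\lambda>1+\delta$.

Let $s_0\le c_1M$ be the number of core variables, other than units, that are selected on $J$. Put

$$\Gamma_0=G_0(1)+as_0+p_1+p_2\gamma(1).$$

For $\lambda<1$ we have $\Gamma(\lambda)\ge2p_1\ge\Gamma_0+5M$. For $\lambda>1+\delta$, the monotonicity in (A.2) gives

$$\Gamma(\lambda)\ge\Gamma_0-3c_1M+p_2\delta/5\ge\Gamma_0+5M.$$

On the other hand, $\Gamma(1)\le\Gamma_0+3(M+N)<\Gamma_0+4M$. Hence every $\lambda$ with $\Gamma(\lambda)\le\min\Gamma+M$ belongs to $J$.

If the formula is unsatisfiable, Lemma 3(c) shows that the first variable is selected at every such $\lambda$.

If it is satisfiable, take the point $\lambda^\circ$ of Lemma 3(b). By (A.2), $G_0(\lambda^\circ)\le(1+\omega)^2G_0(1)$, so

$$\Gamma(\lambda^\circ)\le\Gamma_0+3N+3\omega(c_1M+p_2)\le\Gamma_0+M/2.$$

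The $M$ outputs are equal on $J$. Any $\lambda\in J$ that selects the first variable therefore has $\Gamma(\lambda)\ge\Gamma_0+2M>\min\Gamma+M$. Thus the first variable is excluded at every $\lambda$ with $\Gamma(\lambda)\le\min\Gamma+M$.

Finally, realize the enlarged system as in Section B.4. Choose $\kappa$, a multiple of $1/10$, such that $a=s^2\log n/\kappa^2\in[2,3]$. This is possible because $s^2\in[1,2]$ does not depend on $\kappa$, and the admissible interval has length greater than $1/10$. With $\lambda'=\lambda/\kappa^2$ for the ALASSO and $\lambda'=\lambda/\kappa$ for the LASSO,

$$\mathrm{BIC}(\lambda)=\frac n{s^2}+\frac{\log n}{a}\,\Gamma(\lambda').$$

Since $p=O(M)$, condition (4) with a small enough $c$ implies $\Gamma(\lambda')\le\min\Gamma+M$. This proves the stated equivalence. The construction takes polynomial time and uses only polynomially bounded integers, and $\mathcal A(\lambda)$ can be computed in polynomial time from a rational $\lambda$. Strong NP-hardness follows from the NP-hardness of 3-SAT. ∎
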